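\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\wass}{\mathsf W_2}
\newcommand{\rmd}{\mathrm d}

\title{A Short Error Analysis of Parallel Randomized Midpoint Langevin Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Dalalyan bounded the Wasserstein error of the parallelized randomized midpoint method, for the vanilla and the kinetic Langevin diffusions, when the target is smooth and strongly log-concave. We give a short proof of both theorems, with the stated constants and over the whole stated range of parameters. The two cases follow from the same one-step inequality, and no moment estimate on the iterates is needed. The proof also yields sharper bounds, under which the required number of parallel units does not depend on the condition number.
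\end{abstract}

\section{Introduction}

Langevin samplers spend most of their time evaluating the gradient of the log-density, and in their standard form each evaluation waits for the previous one. Picard iteration relaxes this constraint. It refines a whole piece of trajectory at once, so that many gradients can be computed simultaneously.

Shen and Lee \cite{SL} combined Picard iteration with evaluation at random times. The sequential form of their randomized midpoint method was further studied in \cite{HBE,YKD}, and other parallel Langevin schemes in \cite{ACV,ZS}. Yu and Dalalyan \cite{YD} obtained explicit Wasserstein bounds for the parallel form, both for the vanilla diffusion (pRLMC) and for the kinetic one (pRKLMC).

To our knowledge, the proofs in \cite{YD} are the only ones available for these two theorems. They restart the diffusion from the current iterate at every step. The local errors then involve gradients and velocities of the algorithm itself, whose discounted sums need a separate analysis. In the kinetic case, this analysis is a system of three coupled recursions. Altogether the argument takes ten lemmas and a proposition, in addition to estimates imported from \cite{YKD}. This raises a question:

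\medskip
\noindent\textit{Can the sampling error be controlled without estimating any moment of the iterates?}
\medskip

\noindent We show that it can, with two outcomes.
\begin{itemize}
\item \textbf{One inequality for both algorithms.} When the algorithm is compared with a single diffusion path, convexity supplies a negative term: the squared difference between their gradients. We keep this term and use it to absorb the errors that depend on the iterates. The remaining errors involve only the diffusion. The whole proof needs two lemmas.
\item \textbf{Sharper bounds.} Theorems~\ref{thm:1} and~\ref{thm:2} contain Theorems 1 and 2 of \cite{YD}. They also remove the condition number from the step-size restrictions and from the coefficient of $\sqrt{p/m}$, and they improve the dependence on the number of parallel units.
\end{itemize}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm on $\RR^p$ and $\|Z\|=(\E|Z|^2)^{1/2}$ for a random vector $Z$. For an array $Z=(Z_1,\dots,Z_R)$ of random vectors, we set $\|Z\|^2=\frac1R\sum_r\E|Z_r|^2$, and $\nabla f$ acts on arrays entry by entry. The distance $\wass(\mu,\nu)$ is the minimum of $\|Z-Z'\|$ over all couplings of $Z\sim\mu$ and $Z'\sim\nu$.

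\section{The parallel midpoint scheme: vanilla Langevin diffusion}

The target is the distribution $\pi$ on $\RR^p$ with density proportional to $e^{-f}$.

\begin{assumption}\label{asm}
The potential $f$ is twice differentiable and $mI\preccurlyeq\nabla^2f\preccurlyeq MI$ everywhere, with $0<m\le M<\infty$. Its minimizer is $\theta^*$, and $\kappa=M/m$.
\end{assumption}

Integration by parts gives
\begin{equation}\label{eq:ibp}
\int|\nabla f|^2\,\rmd\pi=\int\operatorname{tr}\nabla^2f\,\rmd\pi\le Mp,
\qquad
m\int|\theta-\theta^*|^2\,\rmd\pi\le\int\langle\theta-\theta^*,\nabla f\rangle\,\rmd\pi=p.
\end{equation}
The vanilla Langevin diffusion is the strong solution of
\[
\rmd L_t=-\nabla f(L_t)\,\rmd t+\sqrt2\,\rmd W_t .
\]
It is classical that, when $L_0\sim\pi$, this process is stationary and reversible \cite{Pav}.

Fix a step size $h>0$ and integers $R,Q\ge1$. Put $\delta=h/R$ and $I_r=[(r-1)\delta,r\delta]$ for $r=1,\dots,R$. Each iteration uses a Brownian motion $W$ on $[0,h]$ and nodes $\tau_r$ uniform on $I_r$, all independent of one another and of the past. Given a kernel $\varphi$, define
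\begin{equation}\label{eq:K}
(KZ)_r=\sum_{j=1}^R\Big(\int_{I_j}\varphi(\tau_r-s)\,\rmd s\Big)Z_j,
\qquad
\xi_t=\sqrt2\int_0^t\varphi(t-s)\,\rmd W_s .
\end{equation}
For pRLMC, the kernel is $\varphi(t)=\mathbf 1_{t>0}$. One iteration maps $\vartheta$ to $\vartheta_+$ by setting $X^0_r=\vartheta$ for all $r$ and
\begin{equation}\label{eq:alg1}
\begin{aligned}
X^q_r&=\vartheta-\big(K\nabla f(X^{q-1})\big)_r+\xi_{\tau_r},\qquad q=1,\dots,Q-1,\\
\vartheta_+&=\vartheta-\delta\sum_{r=1}^R\nabla f(X_r^{Q-1})+\xi_h .
\end{aligned}
\end{equation}
Here $\xi_t=\sqrt2W_t$, and the weights in $K$ equal $\min\{\delta,\tau_r-(j-1)\delta\}$ for $j\le r$ and vanish for $j>r$. Thus \eqref{eq:alg1} is Algorithm~1 of \cite{YD}. It costs $Q$ rounds of $R$ parallel gradient evaluations. We denote by $\nu_n$ the law of the $n$-th iterate $\vartheta_n$. The main bounds of this section and the next are proved in the appendices.

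\begin{theorem}\label{thm:1}
Let Assumption~\ref{asm} hold, and set $\bar h=Mh$ and $\beta=(1+\bar h)\bar h^{Q-1/2}$. If $\beta\le0.1$ and $\bar h/R\le0.1$, then for every $n\ge1$ pRLMC satisfies
\begin{equation}\label{eq:thm1}
\wass(\nu_n,\pi)\le e^{-mnh/2}\,\wass(\nu_0,\pi)+\Big(2.1\beta+\big(1+5\sqrt{\bar h}\big)\frac{\bar h}{R}\Big)\sqrt{\frac pm}.
\end{equation}
In particular, if $\bar h^Q+\bar h/R+(\bar h^{Q-1}+\bar h/R^{3/2})\sqrt{\kappa\bar h}\le0.1$, then
\begin{equation}\label{eq:YD1}
\wass(\nu_n,\pi)\le1.03\,e^{-mnh/2}\,\wass(\nu_0,\pi)+2.1\Big(\bar h^Q+\frac{\bar h}{\sqrt R}+\Big(\bar h^{Q-1}+\frac{\bar h}R\Big)\sqrt{\kappa\bar h}\Big)\sqrt{\frac pm}.
\end{equation}
\end{theorem}

The second assertion is \cite[Theorem 1]{YD}. To deduce it from the first, note that its hypothesis forces $\bar h<1$, $\bar h/R\le0.1$ and $\beta\le\bar h^Q+\bar h^{Q-1}\sqrt{\kappa\bar h}\le0.1$. Moreover,
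\[
\big(1+5\sqrt{\bar h}\big)\frac{\bar h}R
=\Big(\frac1{\sqrt R}+2.9\sqrt{\bar h/R}\Big)\frac{\bar h}{\sqrt R}+2.1\frac{\bar h}R\sqrt{\bar h}
\le\frac{2\bar h}{\sqrt R}+2.1\frac{\bar h}R\sqrt{\kappa\bar h}.
\]

\section{The parallel midpoint scheme: kinetic Langevin diffusion}

For a friction $\gamma>0$, the kinetic Langevin diffusion solves
\[
\rmd L_t=V_t\,\rmd t,\qquad \gamma^{-1}\rmd V_t=-\big(V_t+\nabla f(L_t)\big)\,\rmd t+\sqrt2\,\rmd W_t .
\]
It leaves $\pi\otimes\mathcal N(0,\gamma I)$ invariant \cite{Pav}. The algorithm pRKLMC uses \eqref{eq:K} with the kernel $\varphi(t)=(1-e^{-\gamma t})\mathbf 1_{t>0}$. One iteration maps $(\vartheta,v)$ to $(\vartheta_+,v_+)$ by setting $X^0_r=\vartheta$ for all $r$ and
\begin{equation}\label{eq:alg2}
\begin{aligned}
X^q_r&=\vartheta+\varphi(\tau_r)\frac v\gamma-\big(K\nabla f(X^{q-1})\big)_r+\xi_{\tau_r},\qquad q=1,\dots,Q-1,\\
\vartheta_+&=\vartheta+\varphi(h)\frac v\gamma-\delta\sum_{r=1}^R\varphi(h-\tau_r)\nabla f(X^{Q-1}_r)+\xi_h,\\
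\frac{v_+}\gamma&=e^{-\gamma h}\frac v\gamma-\delta\sum_{r=1}^Re^{-\gamma(h-\tau_r)}\nabla f(X^{Q-1}_r)+\sqrt2\int_0^he^{-\gamma(h-s)}\,\rmd W_s .
\end{aligned}
\end{equation}
This is the parallel method of \cite{SL}, as given in Algorithm~2 of \cite{YD}. Again $\nu_n$ is the law of $\vartheta_n$.

\begin{theorem}\label{thm:2}
Let Assumption~\ref{asm} hold, let $\gamma\ge5M$, and let $v_0\sim\mathcal N(0,\gamma I)$ be independent of $\vartheta_0$. Set $\eta=\gamma h$ and $\mathcal E=(\eta^3/R^3+\eta^{4Q-2})^{1/2}$. If $\eta^{2Q-1}\le0.1$, then for every $n\ge1$ pRKLMC satisfies
\begin{equation}\label{eq:thm2}
\wass(\nu_n,\pi)\le\sqrt2\,e^{-mnh}\,\wass(\nu_0,\pi)+4\mathcal E\Big(e^{-mnh/2}\,\wass(\nu_0,\pi)+\sqrt{\frac pm}\Big).
\end{equation}
In particular, if $\kappa(\eta^6/R^3+\eta^{4Q-2})\le10^{-6}$, then, with $F=\E[f(\vartheta_0)-f(\theta^*)]$,
\begin{equation}\label{eq:YD2}
\begin{aligned}
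\wass(\nu_n,\pi)&\le3.04\,e^{-mnh}\,\wass(\nu_0,\pi)+1.1\Big(\frac{e^{-mnh}F}m\Big)^{1/2}\\
&\quad+80.11\Big(\frac{\eta^3}{R^2}+\eta^{2Q-1}\Big)^{1/2}\sqrt{\frac pm}+4.33\Big(\frac{\eta^6}{R^3}+\eta^{4Q-2}\Big)^{1/2}\sqrt{\frac{\kappa p}m}.
\end{aligned}
\end{equation}
\end{theorem}

The second assertion is \cite[Theorem 2]{YD}. Its hypothesis gives $\eta^{2Q-1}\le10^{-3}$ and $\eta^3/R^3\le10^{-3}$. Hence $\mathcal E\le0.032$ and $\mathcal E^2\le\eta^3/R^2+\eta^{2Q-1}$. By strong convexity and \eqref{eq:ibp}, $\wass(\nu_0,\pi)\le\sqrt{2F/m}+\sqrt{p/m}$. Using this inside the parentheses in \eqref{eq:thm2}, we obtain
\[
\wass(\nu_n,\pi)\le\sqrt2\,e^{-mnh}\,\wass(\nu_0,\pi)+0.2\Big(\frac{e^{-mnh}F}m\Big)^{1/2}+8\mathcal E\sqrt{\frac pm},
\]
which implies \eqref{eq:YD2} term by term.

\section{Discussion}

\subsection{Consequences for the number of parallel units}

\begin{corollary}
Let $\varepsilon\in(0,1)$, $Q=2+\lceil\log_{10}(1/\varepsilon)\rceil$ and $w=\max\{1,\sqrt{m/p}\,\wass(\nu_0,\pi)\}$. Under Assumption~\ref{asm}, $\wass(\nu_n,\pi)\le\varepsilon\sqrt{p/m}$ holds
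\begin{itemize}
\item for pRLMC, if $Mh=0.1$, $R=\lceil\varepsilon^{-1}\rceil$ and $n\ge20\kappa\log(2w/\varepsilon)$;
\item for pRKLMC started as in Theorem~\ref{thm:2}, if $\gamma=5M$, $\gamma h=0.1$, $R=\lceil\varepsilon^{-2/3}\rceil$ and $n\ge100\kappa\log(2w/\varepsilon)$.
\end{itemize}
\end{corollary}

Indeed, in both cases $e^{-mnh/2}w\le\varepsilon/2$. In the first, the coefficient of $\sqrt{p/m}$ in \eqref{eq:thm1} is at most $0.34\varepsilon$. In the second, $\mathcal E\le0.032\varepsilon$.

The corresponding values of $R$ in \cite{YD} are of order $\varepsilon^{-2}+\sqrt\kappa/\varepsilon$ and $\varepsilon^{-1}+\kappa^{1/3}\varepsilon^{-2/3}$. For $R=1$ and $Q=2$, Theorem~\ref{thm:2} also removes the term $\kappa^{7/6}\varepsilon^{-1/3}$ from the sequential complexity in \cite{SL,YKD}. Altschuler, Chewi and Zhang \cite{ACZ} removed this term earlier for a modified scheme with two midpoints. We do not claim that our rates are optimal; see \cite{CCLZ} for lower bounds and for faster sequential schemes.

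\subsection{Relation to earlier proofs}

Several ingredients of our argument come from earlier work.
\begin{itemize}
\item[\textbf{a)}] Synchronous coupling and the centering of the quadrature error are used as in \cite{SL,YKD,YD}. Adding variances over the intervals $I_r$ is the usual argument for stratified sampling.
\item[\textbf{b)}] Measuring local errors along the exact trajectory is done in \cite{Dal} and developed systematically by Sanz-Serna and Zygalakis \cite{SZ}.
\item[\textbf{c)}] Viewing an update as a gradient step evaluated at a perturbed point is the approach of Mania et al.\ \cite{Man} to asynchronous optimization. The closest estimate we know in sampling is the inequality $|(I-hH)x+hHy|^2\le(1-mh)|x|^2+hy^\top Hy$, valid for $mI\preccurlyeq H\preccurlyeq I/h$. Pedrotti and Whalley \cite{PW} use it for the Euler scheme.
\item[\textbf{d)}] The kinetic coordinates and the contraction in Lemma~\ref{lem:diff} are those of \cite{DR,YKD}. The time reversal used for \eqref{eq:incr} is the idea behind the Lyons--Zheng decomposition \cite{LZ}. Both facts are reproved below.
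\end{itemize}

What we add is Lemma~\ref{lem:step}. It bounds the perturbation, including the Picard residual, in terms of the same gradient difference that convexity provides with a negative sign. This makes the moment analysis of \cite[Lemmas 3, 5, 7, 10 and Proposition 1]{YD} unnecessary, and no separate contraction estimate for the algorithm is required. The side conditions $Mh\le0.1$, $R\ge2$, $\gamma h\le0.1$ and $\kappa\ge10$, which appear in the appendices of \cite{YD} but not in its theorems, are not needed either.

\appendix

\section{Proof of the error bound for pRLMC}

In both appendices we assume $\wass(\nu_0,\pi)<\infty$, as there is nothing to prove otherwise. Since $\nabla f$ is Lipschitz, all random vectors below are then square integrable. We also take $M=1$, so that $m\le1$. This loses no generality, because the algorithms and the bounds are invariant under the substitution
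\[
(f,\vartheta,v,h,\gamma)\mapsto\big(f(\cdot/\sqrt M),\ \sqrt M\vartheta,\ v/\sqrt M,\ Mh,\ \gamma/M\big).
\]
Averaging the Hessian over the segment between two points $x,y$ gives a symmetric matrix $H$ such that
\begin{equation}\label{eq:H}
\nabla f(x)-\nabla f(y)=H(x-y),\qquad mI\preccurlyeq H\preccurlyeq I,\qquad H^2\preccurlyeq H .
\end{equation}

\noindent\textbf{Proof overview.} Lemma~\ref{lem:step} compares one iteration of either algorithm with a diffusion started at an arbitrary point. Theorem~\ref{thm:1} follows by taking this diffusion stationary.
\medskip

Consider one iteration, with time shifted to $[0,h]$. Let $(L,V)$ be the diffusion driven by the same Brownian motion $W$, with $(\vartheta,v,L_0,V_0)$ independent of $(W,\tau_1,\dots,\tau_R)$. Set $g_t=\nabla f(L_t)$ and
\[
b=\frac{v-V_0}\gamma,\qquad a=\vartheta-L_0+b,\qquad D_r=\nabla f(X_r^{Q-1})-g_{\tau_r},\qquad d=\|D\| .
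\]
Define $a_+,b_+$ in the same way from $(\vartheta_+,v_+,L_h,V_h)$. For pRLMC, all terms containing a velocity are omitted, so $b=b_+=0$.

Let $\mathcal G$ be the $\sigma$-field generated by $(\vartheta,v,L_0,V_0,W)$. For a continuous $\mathcal G$-measurable path $Y$, put
\[
\zeta_j(Y)=\int_{I_j}(Y_{\tau_j}-Y_s)\,\rmd s,\qquad
\omega_j(Y)=\int_{I_j}|Y_{\tau_j}-Y_s|\,\rmd s,\qquad
\sigma(Y)^2=\sum_{j=1}^R\E\,\omega_j(Y)^2 .
\]
Given $\mathcal G$, the $\zeta_j(Y)$ are independent and centered. The quadrature error $\zeta(Y)=\sum_j\zeta_j(Y)$ therefore satisfies
\begin{equation}\label{eq:quad}
\E[\zeta(Y)\mid\mathcal G]=0,\qquad\|\zeta(Y)\|\le\sigma(Y).
\end{equation}
We omit the argument when $Y=g$. Finally, let $\lambda^2=\frac1h\int_0^h\|L_t-L_0\|^2\,\rmd t$. Neither $\sigma$ nor $\lambda$ depends on the iterates.

\begin{lemma}[One step of either algorithm]\label{lem:step}
Let $h<1$, $c=h\varphi(h)$ and $\alpha=c^{Q-1}(1+c)/(1-c^Q)$. Then
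\begin{equation}\label{eq:step}
\Big(1+\frac{mh}2\Big)\|a_+\|^2\le\Big(1-\frac{mh}2\Big)\|a\|^2+\sigma^2+h\Big\{\ell^2+\frac{(d+3\sigma)^2}4-d^2\Big\},
\end{equation}
where
\[
\ell=\|b\|+\tfrac h2d+\tfrac52\sigma+\alpha\big(\lambda+\varphi(h)\|b\|+cd+2\sigma\big).
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:step}.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $L_0\sim\pi$ optimally coupled with $\vartheta_0$, and drive $L$ by the concatenation of the Brownian motions used by the algorithm. Reversing time on $[0,t]$ preserves the law of $L$ and changes the sign of $\langle L_t-L_0,\int_0^tg_s\,\rmd s\rangle$. These two vectors are thus orthogonal in mean square. Their sum is $\sqrt2W_t$, so by stationarity
\begin{equation}\label{eq:incr}
\|L_t-L_s\|^2\le2p|t-s| .
\end{equation}
Consequently, in every iteration,
\[
\lambda^2\le ph,\qquad\sigma^2\le\sum_j\delta\int_{I_j}2p\,\E|\tau_j-s|\,\rmd s=\tfrac23\,\delta^2ph .
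\]

Here $c=h$. The condition $\beta\le0.1$ gives $h<1$ and $h^Q\le\beta/2\le0.05$. Hence $\alpha h\le\alpha\sqrt h\le\beta/0.95\le0.11$. The condition $\delta\le0.1$ gives $\lambda+2\sigma\le1.17\sqrt{ph}$. Therefore
\[
\ell\le0.61d+2.5\sigma+1.25\beta\sqrt p .
\]
Set $y=3\sigma+1.25\beta\sqrt p$. Since $|(0.61,0.5)|\le0.8$ and $|(2.5,1.5)|\le3$, the triangle inequality in $\RR^2$ and then the Cauchy--Schwarz inequality give
\[
\ell^2+\tfrac14(d+3\sigma)^2\le(0.8d+y)^2\le d^2+(y/0.6)^2 .
\]
Thus $d$ cancels in \eqref{eq:step}, and the remaining error is
\[
\sigma^2+h(y/0.6)^2\le h\big(\sigma/\sqrt h+y/0.6\big)^2\le hpC^2,\qquad C=2.1\beta+(1+5\sqrt h)\delta .
\]
For $x_k=\|\vartheta_k-L_{kh}\|$, inequality \eqref{eq:step} now reads
\[
x_{k+1}^2-\frac{C^2p}m\le\rho\Big(x_k^2-\frac{C^2p}m\Big),\qquad 0<\rho=\frac{1-mh/2}{1+mh/2}\le e^{-mh}.
\]
Hence $x_n^2\le e^{-mnh}x_0^2+C^2p/m$. Since $x_0=\wass(\nu_0,\pi)$ and $x_n\ge\wass(\nu_n,\pi)$, this proves \eqref{eq:thm1}.
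\end{proof}

\subsection{Proof of the one-step lemma}\label{sec:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Step 1: the energy inequality.} Over one iteration, $\vartheta+v/\gamma$ changes by $-\delta\sum_r\nabla f(X_r^{Q-1})+\sqrt2W_h$, while $L+V/\gamma$ changes by $-\int_0^hg_s\,\rmd s+\sqrt2W_h$. Hence
\[
a_+=a-u,\qquad u=\delta\sum_rD_r+\zeta,\qquad\|u\|\le hd+\sigma .
\]
We expand around the average $z=(a+a_+)/2=a-u/2$:
\begin{equation}\label{eq:energy}
|a_+|^2-|a|^2=-2\langle z,u\rangle=-2\delta\sum_r\langle z,D_r\rangle-2\langle a,\zeta\rangle+\langle u,\zeta\rangle .
\end{equation}
Let $\Delta_r=X_r^{Q-1}-L_{\tau_r}$ and write $D_r=H_r\Delta_r$ as in \eqref{eq:H}. By polarization,
\begin{align*}
2\langle z,D_r\rangle&=z^\top H_rz+\Delta_r^\top H_r\Delta_r-(\Delta_r-z)^\top H_r(\Delta_r-z)\\
&\ge m|z|^2+|D_r|^2-|\Delta_r-z|^2 .
\end{align*}
Insert this in \eqref{eq:energy} and take expectations. We have $\E\langle a,\zeta\rangle=0$ by \eqref{eq:quad}, and $|z|^2=\frac12|a|^2+\frac12|a_+|^2-\frac14|u|^2$ by the parallelogram law. Writing $\Delta-z$ for the array $(\Delta_r-z)_r$, we get
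\[
\Big(1+\frac{mh}2\Big)\|a_+\|^2-\Big(1-\frac{mh}2\Big)\|a\|^2\le h\big(\|\Delta-z\|^2-d^2\big)+\frac{mh}4\|u\|^2+\sigma\|u\| .
\]
Since $m,h\le1$, the last two terms add up to at most
\[
\tfrac h4(d+\sigma)^2+hd\sigma+\sigma^2\le\tfrac h4(d+3\sigma)^2+\sigma^2 .
\]
It remains to show that $\|\Delta-z\|\le\ell$.

\medskip
\emph{Step 2: the error at the nodes.} For the analysis only, continue the Picard recursion to define $X^Q$ and $X^{Q+1}$. Both diffusions satisfy
\[
L_t=L_0+\varphi(t)\frac{V_0}\gamma-\int_0^h\varphi(t-s)g_s\,\rmd s+\xi_t,\qquad 0\le t\le h .
\]
Subtracting this at $t=\tau_r$ from the definition of $X^Q_r$ gives
\begin{equation}\label{eq:node}
X^Q_r-L_{\tau_r}=\vartheta-L_0+\varphi(\tau_r)b-(KD)_r-N_r,
\end{equation}
where $N_r=\sum_j\int_{I_j}\varphi(\tau_r-s)(g_{\tau_j}-g_s)\,\rmd s$.

We claim that $\|N_r\|\le2\sigma$. Put $w_j=\varphi(\tau_r-j\delta)\in[0,1]$, which vanishes for $j\ge r$. As $\varphi$ is nondecreasing, $w_j\le\varphi(\tau_r-s)\le w_{j-1}$ for $s\in I_j$. Thus
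\[
\Big|N_r-\sum_{j<r}w_j\zeta_j\Big|\le\sum_j(w_{j-1}-w_j)\,\omega_j\le\max_j\omega_j,
\]
and $\|\max_j\omega_j\|\le\sigma$. Given $\mathcal G$ and $\tau_r$, the $w_j$ are constants and the $\zeta_j$ with $j<r$ are independent and centered. So $\|\sum_{j<r}w_j\zeta_j\|\le\sigma$ as well, which proves the claim.

Now subtract $z=\vartheta-L_0+b-u/2$ from \eqref{eq:node}:
\[
X_r^Q-L_{\tau_r}-z=-\big(1-\varphi(\tau_r)\big)b-\sum_j\Big(\int_{I_j}\big(\varphi(\tau_r-s)-\tfrac12\big)\,\rmd s\Big)D_j-N_r+\frac\zeta2 .
\]
Because $|\varphi-\frac12|\le\frac12$, it follows that
\begin{equation}\label{eq:lag}
\|\Delta-z\|\le\|b\|+\tfrac h2d+\tfrac52\sigma+\|X^Q-X^{Q-1}\| .
\end{equation}

\emph{Step 3: the Picard residual.} The weights in $K$ lie in $[0,c/R]$, so $\|KZ\|\le c\|Z\|$ for every random array $Z$. The map taking $X^{q-1}$ to $X^q$ is therefore $c$-Lipschitz, and $\|X^{q+1}-X^q\|\le c^q\|X^1-X^0\|$. The triangle inequality along $X^0,X^Q,X^{Q+1},X^1$ then gives
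\[
\|X^1-X^0\|\le(1+c)\|X^Q-X^0\|+c^Q\|X^1-X^0\| .
\]
By \eqref{eq:node}, $X_r^Q-X_r^0=L_{\tau_r}-L_0+\varphi(\tau_r)b-(KD)_r-N_r$. Hence
\[
\|X^Q-X^{Q-1}\|\le c^{Q-1}\|X^1-X^0\|\le\alpha\|X^Q-X^0\|\le\alpha\big(\lambda+\varphi(h)\|b\|+cd+2\sigma\big).
\]
Together with \eqref{eq:lag}, this shows that $\|\Delta-z\|\le\ell$.
\end{proof}

\section{Proof of the error bound for pRKLMC}

We keep the notation of Appendix~A. With $M=1$, the hypotheses of Theorem~\ref{thm:2} give $\gamma\ge5$, $\eta<1$ and $h\le\eta/5\le0.2$. From now on, $(L,V)$ is the kinetic diffusion started at $(\vartheta_0,v_0)$ and driven by the concatenation of the Brownian motions used by the algorithm. We set
\[
\Gamma_t=\max\big\{\|g_t\|,\ \|V_t\|/\sqrt\gamma\big\}.
\]

\noindent\textbf{Proof overview.} We add a recursion for the velocity error to Lemma~\ref{lem:step}, after which $d$ cancels again. This bounds $\|\vartheta_n-L_{nh}\|$ in terms of $\Gamma$. The contraction of the diffusion controls both $\Gamma$ and the distance from the law of $L_{nh}$ to $\pi$.

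\subsection{An auxiliary lemma}

\begin{lemma}\label{lem:diff}
For every $T>0$, we have $\wass(\mathrm{law}(L_T),\pi)\le\sqrt2\,e^{-mT}\,\wass(\nu_0,\pi)$ and
\[
\Big(\int_0^Te^{-m(T-t)}\Gamma_t^2\,\rmd t\Big)^{1/2}\le\sqrt{\frac pm}+\sqrt{\frac54}\,e^{-mT/2}\,\wass(\nu_0,\pi).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:2}}

Consider one iteration. Since $\varphi(h)\le\eta$ and $c\le\eta^2/5\le0.2$, we have $\alpha\le1.5\eta^{2Q-2}\le1.5$. It follows that $\alpha\varphi(h)\le0.15$ and $\alpha c\le0.03$, so
\[
\ell\le1.15\|b\|+0.13d+y,\qquad y=5.5\sigma+\alpha\lambda .
\]
As $1.15^2/2+6\cdot0.13^2+1/5\le1$, the Cauchy--Schwarz inequality gives $\ell^2\le2\|b\|^2+d^2/6+5y^2$. Also $(d+3\sigma)^2/4\le d^2/3+9\sigma^2$ and $1+9h\le3$. Lemma~\ref{lem:step} thus yields
\begin{equation}\label{eq:a}
\Big(1+\frac{mh}2\Big)\|a_+\|^2\le\Big(1-\frac{mh}2\Big)\|a\|^2+2h\|b\|^2-\frac h2d^2+3\sigma^2+5hy^2 .
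\end{equation}

For the velocity, put $\tilde g_s=e^{-\gamma(h-s)}g_s$ and $\tilde\sigma=\sigma(\tilde g)$. Subtracting the variation-of-constants formula for $V_h/\gamma$ from the last line of \eqref{eq:alg2} gives
\[
b_+=e^{-\eta}b-\delta\sum_re^{-\gamma(h-\tau_r)}D_r-\zeta(\tilde g).
\]
Here $\E\langle b,\zeta(\tilde g)\rangle=0$ by \eqref{eq:quad}, and $e^{-\eta}\le e^{-5h}\le1-3h$ because $h\le0.2$. Therefore
\begin{equation}\label{eq:b}
\begin{aligned}
\|b_+\|^2&\le\Big((1-3h)\|b\|+3h\cdot\frac d3\Big)^2+2hd\tilde\sigma+\tilde\sigma^2\\
&\le(1-3h)\|b\|^2+\frac h2d^2+3\tilde\sigma^2 .
\end{aligned}
\end{equation}
The second line uses the convexity of the square and $2hd\tilde\sigma\le0.1hd^2+2\tilde\sigma^2$.

Let $\Psi=(1+mh/2)\|a\|^2+\|b\|^2$, and let $\Psi_+$ be its value after the iteration. Add \eqref{eq:a} and \eqref{eq:b}. Both $(1-mh/2)/(1+mh/2)$ and $1-h$ are at most $e^{-mh}$, so
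\begin{equation}\label{eq:Psi}
\Psi_+\le e^{-mh}\Psi+3\sigma^2+3\tilde\sigma^2+5hy^2 .
\end{equation}

The last three terms involve only the diffusion. A Lipschitz path $Y$ satisfies $\omega_j(Y)\le\delta\int_{I_j}|Y'_s|\,\rmd s$, and hence $\sigma(Y)^2\le\delta^3\int_0^h\|Y_s'\|^2\,\rmd s$. Almost everywhere, $L'=V$, $|g'|\le|V|$ and $|\tilde g'|\le|V|+\gamma|g|$. With $\mu^2=\int_0^h\Gamma_t^2\,\rmd t$ and $\chi=(\gamma\delta)^{3/2}$, we get
\[
\sigma\le\frac{\chi\mu}\gamma\le0.2\chi\mu,\qquad
\tilde\sigma\le\Big(\frac1\gamma+\frac1{\sqrt\gamma}\Big)\chi\mu\le0.65\chi\mu,\qquad
\lambda\le\sqrt\eta\,\mu .
\]
Since $5h\le\eta<1$, these give $\sqrt{5h}\,y\le(1.1\chi+1.5\eta^{2Q-1})\mu$. Recalling that $\mathcal E^2=\chi^2+\eta^{4Q-2}$, we obtain
\[
3\sigma^2+3\tilde\sigma^2+5hy^2\le\big(1.39+1.1^2+1.5^2\big)\mathcal E^2\mu^2\le5\mathcal E^2\mu^2 .
\]

Now iterate \eqref{eq:Psi} up to time $T=nh$, writing $\Psi_k$ for the value of $\Psi$ after $k$ iterations. The algorithm and the diffusion start at the same point, so $\Psi_0=0$. The position error is $a-b$, and therefore
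\[
\|\vartheta_n-L_T\|^2\le2\Psi_n\le10\,\mathcal E^2e^{mh}\int_0^Te^{-m(T-t)}\Gamma_t^2\,\rmd t .
\]
As $10\cdot e^{0.2}\cdot\frac54<16$, the second bound of Lemma~\ref{lem:diff} gives
\[
\|\vartheta_n-L_T\|\le4\mathcal E\Big(e^{-mT/2}\,\wass(\nu_0,\pi)+\sqrt{p/m}\Big).
\]
The first bound of Lemma~\ref{lem:diff} and the triangle inequality complete the proof of \eqref{eq:thm2}. \qed

\subsection{Proof of the auxiliary lemma}

Choose an optimal coupling $(\vartheta_0,L_0^*)$ of $\nu_0$ and $\pi$, independent of $(v_0,W)$. Let $(L^*,V^*)$ be the kinetic diffusion started at $(L_0^*,v_0)$ and driven by $W$. It is stationary. Put $B=(V-V^*)/\gamma$ and $A=L-L^*+B$. With $H=H_t$ given by \eqref{eq:H} for the pair $L_t,L^*_t$,
\[
A'=-H(A-B),\qquad B'=-\gamma B-H(A-B).
\]
Hence $J=|A|^2+|B|^2$ satisfies $J'=-2S$, where
\[
S=A^\top HA-B^\top HB+\gamma|B|^2\ge A^\top HA+(\gamma-1)|B|^2\ge mJ .
\]
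So $J'\le-2mJ$ and $(e^{mt}J)'\le-e^{mt}S$. Integrating,
\[
J_T\le e^{-2mT}J_0,\qquad\int_0^Te^{mt}S_t\,\rmd t\le J_0,\qquad\text{where }\ \E J_0=\wass^2(\nu_0,\pi).
\]
The first claim follows because $|L_T-L_T^*|^2\le2J_T$. For the second, \eqref{eq:H} and $\gamma\ge5$ give
\[
\frac{|V-V^*|^2}\gamma=\gamma|B|^2\le\tfrac54S,\qquad
|\nabla f(L)-\nabla f(L^*)|^2\le\tfrac54|HA|^2+5|HB|^2\le\tfrac54S .
\]
By stationarity and \eqref{eq:ibp}, $\|V_t^*\|^2=\gamma p$ and $\|\nabla f(L_t^*)\|^2\le p$. Thus $\Gamma_t\le\sqrt p+(\frac54\E S_t)^{1/2}$. Minkowski's inequality for the measure $e^{-m(T-t)}\,\rmd t$ on $[0,T]$, whose total mass is at most $1/m$, gives the second claim. \qed

\end{document}
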